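# Learning under Transformations: A Short Proof without Covering Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montasser, Shao, and Abbe (2024) showed that minimizing the worst-case empirical risk over a collection of transformations has sample complexity $O((d+\log(1/\delta))/\varepsilon^2)$, where $d$ is the VC dimension of the predictors composed with the transformations. Their proof invokes the optimal uniform convergence bound for VC classes, which is usually derived from a packing lemma and a hierarchy of metric nets. We prove the full theorem, including uniform convergence, without either. We repeatedly merge functions that agree on a few random coordinates, and control each merge by one inequality that does not involve the distance between the functions. The only results we import are the Sauer–Shelah lemma and the inequalities of Hoeffding and Chebyshev.

## 1 Introduction

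A predictor is often deployed on data that has been rotated, masked, or otherwise altered after training. How many unaltered examples suffice to perform well under every alteration in a given family? Montasser, Shao, and Abbe (2024) answer this question with a bound in terms of a single VC dimension. This paper gives a short and elementary proof of their bound.

Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ be a hypothesis class and $\mathcal T$ a collection of maps $\mathcal X\to\mathcal X$, both nonempty and possibly infinite. Write $\mathcal H\circ\mathcal T=\{h\circ T:h\in\mathcal H,\,T\in\mathcal T\}$. For a distribution $\mathcal D$ over $\mathcal X\times\{\pm1\}$ and a sample $S=((x_i,y_i))_{i=1}^m$, define

$$
\operatorname{err}(h,T(\mathcal D))=\Pr_{(x,y)\sim\mathcal D}[h(T(x))\ne y],\qquad
\operatorname{err}(h,T(S))=\frac1m\sum_{i=1}^m\mathbb 1[h(T(x_i))\ne y_i].
$$

The learner competes with

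$$
\mathsf{OPT}_\infty=\inf_{h\in\mathcal H}\,\sup_{T\in\mathcal T}\operatorname{err}(h,T(\mathcal D)).
$$

As is customary in VC theory, and implicit in the original theorem, events that quantify over $\mathcal H$ and $\mathcal T$ are assumed measurable.

The original proof reduces the theorem in a few lines to uniform convergence over $\mathcal H\circ\mathcal T$ at rate $\sqrt{d/m}$, which it quotes from the literature. All of the difficulty lies in that rate. The argument of Vapnik and Chervonenkis (1971) loses a logarithmic factor. The standard repair first bounds the covering numbers of the class at every radius and then chains through the covers.

**Our Contributions.**

1. In Section 2 (Theorem 2.1), we recover the main theorem of Montasser, Shao, and Abbe for the same learning rule, in the same generality, and with an explicit constant.
2. In Section 3, we prove the required uniform convergence bound without packings or covers. Two distant vectors rarely agree on random coordinates, and two nearby vectors rarely have very different random signed sums. When the two probabilities are *multiplied*, the distance drops out (Lemma 3.1). We can then use the Sauer–Shelah count directly, without first converting it into a covering bound.
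3. In Section 4 (Theorem 4.1), we obtain their guarantee for worst-case regret as a by-product.

## 2 Minimizing Worst-Case Risk

The learning rule under study is

$$
\hat h\in\operatorname*{argmin}_{h\in\mathcal H}\ \max_{T\in\mathcal T}\ \operatorname{err}(h,T(S)).\tag{1}
$$

Empirical errors take finitely many values, so the maximum and the minimum are attained.

**Theorem 2.1** (Montasser, Shao, and Abbe, 2024, Theorem 2.1). *Let $\operatorname{vc}(\mathcal H\circ\mathcal T)<\infty$, let $\varepsilon,\delta\in(0,1/2)$, and put $d=\max\{\operatorname{vc}(\mathcal H\circ\mathcal T),\lceil\ln(3/\delta)\rceil\}$. For every distribution $\mathcal D$ and every*

$$
m\ \ge\ \frac{900\,d}{\varepsilon^2}\ =\ O\!\left(\frac{\operatorname{vc}(\mathcal H\circ\mathcal T)+\log(1/\delta)}{\varepsilon^2}\right),
$$

*with probability at least $1-\delta$ over $S\sim\mathcal D^m$, every solution $\hat h$ of (1) satisfies*

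$$
\sup_{T\in\mathcal T}\operatorname{err}(\hat h,T(\mathcal D))\le\mathsf{OPT}_\infty+\varepsilon .
$$

*Proof.* By Proposition 3.3, proved in the next section, with probability at least $1-3e^{-d}\ge1-\delta$ every empirical error is within $15\sqrt{d/m}\le\varepsilon/2$ of the corresponding true error. On this event, for every $h\in\mathcal H$,

$$
\sup_T\operatorname{err}(\hat h,T(\mathcal D))
\le\max_T\operatorname{err}(\hat h,T(S))+\frac\varepsilon2
\le\max_T\operatorname{err}(h,T(S))+\frac\varepsilon2
\le\sup_T\operatorname{err}(h,T(\mathcal D))+\varepsilon .
$$

Take the infimum over $h$. ∎

## 3 Uniform Convergence by Random Thinning

Throughout, $\sigma$ is uniform on $\{\pm1\}^m$. For $v\in\{0,1\}^m$ and $I=(i_1,\dots,i_k)\in[m]^k$, the *pattern* of $v$ on $I$ is $v_I=(v_{i_1},\dots,v_{i_k})$. Coordinates may repeat, and $k$ may exceed $m$. Besides Chebyshev's inequality, we use two classical facts.

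- **Sauer–Shelah lemma** (Sauer, 1972; Shelah, 1972). For integers $k\ge d\ge1$, a binary class of VC dimension at most $d$ realizes at most $(ek/d)^d$ labelings of any sequence of $k$ points.
- **Hoeffding's inequality** (Hoeffding, 1963). For a fixed nonzero $a\in\mathbb R^m$ and $t>0$, we have $\Pr[\langle\sigma,a\rangle>t]\le\exp(-t^2/(2\|a\|_2^2))$.

We begin with the inequality that replaces covering numbers.

**Lemma 3.1.** *Fix $u,v\in\{0,1\}^m$ and $t>0$. If $I$ is uniform on $[m]^k$ and independent of $\sigma$, then*

$$
\Pr\big[\,u_I=v_I\ \text{ and }\ \langle\sigma,u-v\rangle>t\,\big]\le\exp\!\big(-t\sqrt{2k/m}\,\big).
$$

*Proof.* Suppose $u$ and $v$ differ in $r$ coordinates. If $r=0$, the event is empty. Otherwise, by independence, Hoeffding's inequality, and the AM–GM inequality, its probability is at most

$$
\Big(1-\frac rm\Big)^k e^{-t^2/(2r)}\le\exp\Big(-\frac{kr}m-\frac{t^2}{2r}\Big)\le\exp\!\big(-t\sqrt{2k/m}\,\big).\qquad∎
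$$

Thus merging vectors with the same random pattern is unlikely to change their signed sums by much. We next repeat this operation with fewer and fewer coordinates, until only $e^{O(d)}$ vectors remain.

**Lemma 3.2.** *Let $d\ge1$ be an integer. Suppose that a nonempty set $V\subseteq\{0,1\}^m$ has at most $(ek/d)^d$ patterns on every $I\in[m]^k$, for every $k\ge d$. Then*

$$
\Pr\Big[\max_{v\in V}|\langle\sigma,v\rangle|>7\sqrt{dm}\Big]\le e^{-d}.
$$

*Proof.* Start with $V_{m+1}=V$. In rounds $j=m,m-1,\dots,1$, draw a uniform sequence $I_j$ of $k_j=100^jd/2$ coordinates, independently of $\sigma$ and of the other rounds. Obtain $V_j$ from $V_{j+1}$ by keeping the lexicographically first vector with each pattern on $I_j$. Since $50e<e^5$, the hypothesis gives

$$
|V_j|\le(e\cdot100^j/2)^d\le e^{5jd}.
$$

The bound $e^{5jd}$ also holds for $j=m+1$, because $|V|\le2^m$.

Put $t_j=11(j+1)10^{-j}\sqrt{dm}$, so that $t_j\sqrt{2k_j/m}=11(j+1)d$. Say that round $j$ *fails* if some $u,v\in V_{j+1}$ have the same pattern on $I_j$ and $|\langle\sigma,u-v\rangle|>t_j$. The set $V_{j+1}$ is determined by $I_m,\dots,I_{j+1}$, so it is independent of $(I_j,\sigma)$. Conditioning on it and applying Lemma 3.1 to each ordered pair gives

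$$
\Pr[\text{round }j\text{ fails}]\le e^{10(j+1)d}\,e^{-11(j+1)d}=e^{-(j+1)d}.
$$

The final set $V_1$ is independent of $\sigma$, so Hoeffding's inequality gives

$$
\Pr\Big[\max_{v\in V_1}|\langle\sigma,v\rangle|>4\sqrt{dm}\Big]\le e^{5d}\cdot2e^{-8d}=2e^{-3d}.
$$

Together, these bad events have probability at most $e^{-d}\big(\frac1{e-1}+\frac2{e^2}\big)<e^{-d}$.

Suppose none of them occurs. Follow any $v\in V$ through its successive representatives down to $V_1$. Round $j$ changes the signed sum by at most $t_j$, so

$$
|\langle\sigma,v\rangle|\le4\sqrt{dm}+\sum_{j\ge1}t_j=\Big(4+11\cdot\frac{19}{81}\Big)\sqrt{dm}<7\sqrt{dm}.\qquad∎
$$

It remains to pass from random signs to random samples. This is the classical symmetrization argument (Vapnik and Chervonenkis, 1971; Pollard, 1984), which we include in full.

**Proposition 3.3.** *Let $m\ge1$ and $d\ge\max\{1,\operatorname{vc}(\mathcal H\circ\mathcal T)\}$ be integers. For every $\mathcal D$, with probability at least $1-3e^{-d}$ over $S\sim\mathcal D^m$,*

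$$
\forall h\in\mathcal H,\ \forall T\in\mathcal T:\quad
\big|\operatorname{err}(h,T(S))-\operatorname{err}(h,T(\mathcal D))\big|\le15\sqrt{d/m}.
$$

*Proof.* Let $f$ range over the loss functions $(x,y)\mapsto\mathbb 1[h(T(x))\ne y]$. Write $S=(z_1,\dots,z_m)$, and let $S'=(z'_1,\dots,z'_m)$ be an independent copy, with $\sigma$ independent of both. We must bound the probability of the event $B$ that $|\sum_if(z_i)-m\,\mathbb Ef|>15\sqrt{dm}$ for some $f$.

Fix $S\in B$ and such an $f$. The sum $\sum_if(z_i')$ has variance at most $m/4$. By Chebyshev's inequality, it lies within $\sqrt m\le\sqrt{dm}$ of $m\,\mathbb Ef$ with probability at least $3/4$. Hence

$$
\begin{aligned}
\tfrac34\Pr[B]
&\le\Pr\Big[\exists f:\Big|\sum_i\big(f(z_i)-f(z_i')\big)\Big|>14\sqrt{dm}\Big]\\
&=\Pr\Big[\exists f:\Big|\sum_i\sigma_i\big(f(z_i)-f(z_i')\big)\Big|>14\sqrt{dm}\Big]\\
&\le2\Pr\Big[\exists f:\Big|\sum_i\sigma_if(z_i)\Big|>7\sqrt{dm}\Big].
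\end{aligned}
$$

The equality holds because swapping $z_i$ with $z_i'$ whenever $\sigma_i=-1$ preserves the law of $(S,S')$. The last step is the triangle inequality and a union bound.

Now condition on $S$ and let $V$ be the set of loss vectors $(f(z_1),\dots,f(z_m))$. With the labels fixed, the losses on any sequence of coordinates are determined by the predictions of $h\circ T$ there. By the Sauer–Shelah lemma for $\mathcal H\circ\mathcal T$, the set $V$ satisfies the hypothesis of Lemma 3.2. Therefore $\Pr[B]\le\frac83e^{-d}\le3e^{-d}$. ∎

This completes the proof of Theorem 2.1.

## 4 Extension to Worst-Case Regret

Following Agarwal and Zhang (2022), Montasser, Shao, and Abbe also compare a predictor with the best hypothesis for each transformation separately. For $Q\in\{\mathcal D,S\}$, define

$$
\operatorname{Reg}_Q(h)=\sup_{T\in\mathcal T}\Big\{\operatorname{err}(h,T(Q))-\inf_{h'\in\mathcal H}\operatorname{err}(h',T(Q))\Big\}.
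$$

**Theorem 4.1** (Montasser, Shao, and Abbe, 2024, Theorem 5.1). *In the setting of Theorem 2.1, let $m\ge3600\,d/\varepsilon^2$. With probability at least $1-\delta$, every minimizer $\hat h\in\mathcal H$ of $\operatorname{Reg}_S$ satisfies*

$$
\operatorname{Reg}_{\mathcal D}(\hat h)\le\inf_{h\in\mathcal H}\operatorname{Reg}_{\mathcal D}(h)+\varepsilon.
$$

*Proof.* On the event of Proposition 3.3, replacing $\mathcal D$ by $S$ changes each error, and hence each infimum of errors, by at most $\varepsilon/4$. So $|\operatorname{Reg}_S(h)-\operatorname{Reg}_{\mathcal D}(h)|\le\varepsilon/2$ for all $h\in\mathcal H$, and

$$
\operatorname{Reg}_{\mathcal D}(\hat h)\le\operatorname{Reg}_S(\hat h)+\varepsilon/2\le\operatorname{Reg}_S(h)+\varepsilon/2\le\operatorname{Reg}_{\mathcal D}(h)+\varepsilon.\qquad∎
$$

## 5 Related Work and Discussion

**Transformation-Invariant Learning.** The model, the learning rules, Theorems 2.1 and 4.1, and their reductions to uniform convergence are due to Montasser, Shao, and Abbe (2024). Our Proposition 3.3 is an explicit form of their Proposition A.1, which they obtain by citation. Our contribution is its proof through Lemmas 3.1 and 3.2.

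**Covering Numbers and Chaining.** The optimal uniform convergence rate goes back to Dudley (1978), Talagrand (1994), and Haussler (1995). Alon, Hanneke, Moran, and Waknine (2026) review this approach and extend it to real-valued classes at the optimal scale. The shortest earlier proof we know is the textbook one (Devroye and Lugosi, 2001, Chapters 3–4; Vershynin, 2018, Section 8.3). Like ours, it uses symmetrization, a Hoeffding bound, and the Sauer–Shelah lemma. It then takes four further steps:

1. It shows that $O(\rho^{-1}\log N)$ random coordinates distinguish $N$ vectors whose pairwise normalized Hamming distances are at least $\rho$.
2. It applies the Sauer–Shelah lemma on those coordinates and solves the resulting implicit inequality for $N$.
3. It turns maximal packings into nets at every radius.
4. It chains through the nets, and obtains high probability from the bounded differences inequality or from a tail form of chaining.

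Lemma 3.2 is still a chaining argument, since it telescopes over scales, and it corresponds to the fourth step. The saving is that the first three steps are replaced by the single display in Lemma 3.1. We never need to show that $V_j$ approximates $V$ in any metric.

**Random Coordinates.** The closest idea to ours is in the packing argument of Dudley (1978), from which we take the use of random coordinates and the estimate $(1-r/m)^k$. There, the estimate separates all distant pairs before any signs are considered. Here, it is multiplied by the tail probability of the same pair, so no threshold between near and distant pairs is needed. Thinning from the largest set to the smallest, with fresh coordinates in each round, supplies the independence that this product requires. To our knowledge, this combination has not appeared before. Chains indexed by sample sizes also appear in Hanneke and Moran (2026).

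**Elementary Proofs of Sampling Bounds.** Csikós and Mustafa (2020) give an elementary proof, for finite set systems, of the relative approximation theorem of Li, Long, and Srinivasan (2001). They prove a bound with an extra logarithm, derive a packing lemma from it, chain through maximal packings, and compose two sampling steps. Their conclusion is stronger than Proposition 3.3, because it improves for events of small probability. Theorem 2.1 does not need that refinement, and we do not prove it here.
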